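# The price of an algorithmic anti-derivative: Oracle bounds for spectral, smooth, and cut-like objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximation algorithm has an *algorithmic anti-derivative* if its output exactly solves a regularized version of the problem it was given. We determine what this property costs in black-box strongly convex minimization. The method must have small constant error and a fixed query budget. One regularizer, otherwise arbitrary, must account for its mean output at every linear term in the unit ball, to within a small distance $\delta$. For quadratic objectives such as PageRank, this is known to cost nothing extra. For smooth objectives with large condition number $\kappa$ in dimension $n\ge\kappa^{10}$, we prove that it takes $\Theta(\sqrt\kappa\log\min\{n,1/\delta\})$ queries. For objectives with a Lipschitz nonsmooth term, it takes $\Theta(1/\delta^2)$ queries once $n$ exceeds a polynomial in $1/\delta$, and $n^{\Theta(1)}$ queries when $\delta=0$. For both classes in high dimension, then, solving *some* regularized problem to a given precision is as expensive as solving the original problem to that precision. The lower bounds hold for all randomized methods.

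## 1. Introduction

Iterative methods are usually stopped long before they converge, and their output is often interpreted as the answer to a better-behaved problem. Gleich & Mahoney (2014) proposed making this interpretation exact. They called an optimization problem that a procedure solves exactly an algorithmic anti-derivative of the procedure, and they found one for a version of the PageRank push method. In their example, as in the diffusions of Mahoney & Orecchia (2011), the underlying objective is quadratic. The broader hope is that cheap approximate computation can serve as exact regularization in general (Mahoney, 2012).

In this paper, we test that hope for all black-box methods at once. The task is to minimize $F(x)-\langle b,x\rangle$, where $F$ plays the role of the graph and $b$ that of the seed. We ask that the mean output be within $\delta$ of a minimizer of $F(x)+R(x)-\langle b,x\rangle$. The regularizer $R$ may depend on $F$ and on the method, and it may be nonconvex, infinite-valued, or impossible to compute. It must, however, be the same for all seeds, since otherwise every output could be explained.

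We start by showing (in Section 3.1) that two runs of a sufficiently precise solver can be combined into a method whose mean output has an exact anti-derivative. We then reduce black-box lower bounds to statements about subspaces (in Section 3.2), and we apply the reduction to nonsmooth objectives (in Section 3.3). Our main result (in Section 3.4) is a tight bound for smooth objectives. Table 1 gives a summary.

*Table 1.* Worst-case number of queries for a method with small constant error. Here $\delta$ is below, and $n$ and $\kappa$ are above, absolute constants. The smooth row assumes $n\ge\kappa^{10}$, and the entry $\Theta(1/\delta^2)$ assumes $n\ge\delta^{-20}$. The first row and first column are classical.

| Objective | No further requirement | Within $\delta$ of an anti-derivative | Exact anti-derivative |
|---|---|---|---|
| Quadratic | $O(\sqrt\kappa)$ | $O(\sqrt\kappa)$ | $O(\sqrt\kappa)$ |
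| Smooth | $O(\sqrt\kappa)$ | $\Theta(\sqrt\kappa\log\min\{n,1/\delta\})$ | $\Theta(\sqrt\kappa\log n)$ |
| Cut-like | $O(1)$ | $\Theta(1/\delta^2)$ | $\Omega(n^{1/10})$ and $O(n\log n)$ |

The quantities $\sqrt\kappa\log(1/\delta)$ and $1/\delta^2$ are the familiar costs of computing the *unregularized* solution to precision $\delta$. In high dimension, the freedom to choose a regularizer therefore saves only a constant factor in the last two rows. In particular, no accurate method with a dimension-independent budget has an exact anti-derivative on either class.

The smooth bound rests on reciprocity. If an output is the gradient of a potential, then the influence of one coordinate on another is matched by an influence in the opposite direction. We use this to show that a method that carries a signal of strength $\eta$ over some distance must carry a signal of strength about $\eta^2$ over twice that distance. An accurate method carries a constant signal over distance about $\sqrt\kappa$, while $k$ queries carry nothing beyond distance $O(k)$.

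Several lines of earlier work bear on these results. First, early stopping for least squares is equivalent to a quadratic penalty; see, e.g., Ali et al. (2019). For other convex losses, Suggala et al. (2018), Ji et al. (2020), and Paik et al. (2025) compare particular methods with particular penalties, and Qian & Qian (2019) give conditions under which the path for one fixed objective is a penalized path. Second, Dauber et al. (2020) and Vardi & Shamir (2021) rule out certain regularization-based explanations of stochastic gradient descent and gradient flow. Our bounds concern every method and every regularizer.

Third, the case $R=0$ of our question is classical oracle complexity (Nemirovski & Yudin, 1983; Nesterov, 2004). We borrow its path quadratics and maxima of affine functions, along with the random rotations and locally flat functions of Woodworth & Srebro (2016). Ahn et al. (2022) obtain a related inverse-square bound for the reproducibility of nonsmooth linear-span methods.

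Finally, having an anti-derivative is equivalent to cyclic monotonicity (Rockafellar, 1966), which also characterizes truthful mechanisms (Rochet, 1987). The closest results in spirit come from that literature. Dughmi & Roughgarden (2010) convert approximation schemes for packing problems into truthful ones. Dughmi & Vondrák (2011) separate approximation from truthful approximation for submodular maximization, also by an induction over symmetric instances. Our separations occur within strongly convex minimization.

## 2. Notation and background

Norms are Euclidean, and $C$ and $c$ denote positive absolute constants that may change from line to line. We consider

$$\text{minimize}\quad F(x)-\langle b,x\rangle,\qquad F(x)=\tfrac12\|x\|^2+g(x),\tag{1}$$

where $g:\mathbb R^n\to\mathbb R$ is convex and $g\ge g(0)=0$. The solution $x_F(b)$ has norm at most $\|b\|$. It is the gradient of the conjugate $F^*$ and is 1-Lipschitz in $b$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. We use three classes:

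1. the *smooth* class $\mathcal S(\kappa)$, in which $F$ is $\kappa$-smooth;
2. its *quadratic* members, which include the degree-normalized form of the PageRank system $(\alpha D+L)z=\alpha v$, with $\kappa=1+2/\alpha$; and
3. the *cut-like* class $\mathcal C$, in which $g$ is 1-Lipschitz, as is a suitably scaled 1-norm cut objective.

A *$k$-query method* is a measurable randomized procedure that receives $b$, always makes at most $k$ oracle calls, and returns a vector $A(F,b)$. The oracle returns the value and the least-norm subgradient of $F$ at a point. The method knows the class and the dimension, and its computation is unrestricted.

Throughout, $\varepsilon\le1/100$ is a positive absolute constant, fixed in Section 3.4.

**Definition 1** A method is *accurate* on a class if $\mathbb E\|A(F,b)-x_F(b)\|^2\le\varepsilon^2$ for every $F$ in the class and every $\|b\|\le1$. It has *defect at most $\delta$* if for every such $F$ there is a function $R:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, not identically infinite, such that for every $\|b\|\le1$ the problem

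$$\text{minimize}\quad F(x)+R(x)-\langle b,x\rangle\tag{2}$$

has a solution within distance $\delta$ of $\mathbb EA(F,b)$.

Defect zero means that Prob. (2) is an exact anti-derivative of the mean output. Constraints and auxiliary variables can be absorbed into $R$.

Our lower bounds use one consequence of this definition. For any seeds $b_0,b_1,\dots,b_r=b_0$ in the unit ball,

$$\sum_{j<r}\langle \mathbb EA(F,b_j),\,b_{j+1}-b_j\rangle\le\delta\sum_{j<r}\|b_{j+1}-b_j\|.\tag{3}$$

Indeed, let $x_j$ be the nearby solution of Prob. (2) at $b_j$, and let $v_j$ be its value. Then $v_{j+1}\le v_j-\langle x_j,b_{j+1}-b_j\rangle$, and summing around the cycle gives (3).

We also need the following standard upper bounds (Bubeck, 2015). On $\mathcal S(\kappa)$, Nesterov's method started at zero has objective gap $O(\kappa\|x_F(b)\|^2/k^2)$. With restarts, it halves the distance to the solution every $O(\sqrt\kappa)$ queries. On $\mathcal C$, the solution lies within distance 1 of $b$. The subgradient method reaches distance $O(1/\sqrt k)$, and the center-of-gravity method reaches gap $\Delta<1/2$ in $O(n\log(1/\Delta))$ queries. Taking $R=0$ gives the upper bounds $O(\sqrt\kappa\log(1/\delta))$ and $O(1/\delta^2)$ in Table 1.

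For a quadratic $F(x)=\frac12x^TQx$, Chebyshev iteration uses $O(\sqrt\kappa)$ queries to return $p(Q)b$, where $|1-\lambda p(\lambda)|\le\varepsilon$ on $[1,\kappa]$. This vector exactly solves Prob. (2) with $R(x)=\frac12x^T(p(Q)^{-1}-Q)x$, which gives the first row.

## 3. Main theoretical results

We prove the remaining upper bounds first and then turn to the lower bounds.

### 3.1. Relating precise solvers to exact anti-derivatives

The idea is to differentiate a smoothed version of the objective value that a solver attains. The derivative is estimated by a variant of the two-point Gaussian formula of Nesterov & Spokoiny (2017).

**Theorem 1** *For $n\ge2$, there are accurate randomized methods of defect zero that use $O(\sqrt\kappa\log(\kappa n))$ queries on $\mathcal S(\kappa)$ and $O(n\log n)$ queries on $\mathcal C$. In both cases $F+R$ can be taken convex.*

**Proof** Let $\sigma=cn^{-3/2}$ with $c$ small. Within the stated budgets, the deterministic solvers of Section 2 give a point $x(b)$ whose value $V(b)=\langle b,x(b)\rangle-F(x(b))$ satisfies

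$$0\le D(b):=F^*(b)-V(b)\le\sigma^4(1+\|b\|^2)\qquad\text{for all } b\in\mathbb R^n.$$

Draw a standard Gaussian vector $\xi$, run the solver at $b$ and at $b+\sigma\xi$, and return

$$A=x(b)+\sigma b+\sigma^{-1}\big[V(b+\sigma\xi)-V(b)-\sigma\langle x(b),\xi\rangle\big]\xi.$$

For $\|b\|\le1$, strong convexity gives $\|x(b)-x_F(b)\|\le2\sigma^2$. Since $F^*$ is 1-smooth, the bracket has absolute value at most $C\sigma^2(1+\|\xi\|^2)$. The root-mean-square error is therefore at most $C\sigma n^{3/2}\le\varepsilon$.

Differentiating the Gaussian density shows that $\mathbb EA=\nabla\Phi(b)$, where

$$\Phi(b)=\mathbb EF^*(b+\sigma\xi)-\mathbb ED(b+\sigma\xi)+\tfrac\sigma2\|b\|^2.$$

The first term is convex. For $\|b\|\le2$, the second derivative of the second term in a unit direction $v$ has absolute value

$$\sigma^{-2}\big|\mathbb E\,D(b+\sigma\xi)(\langle v,\xi\rangle^2-1)\big|\le C\sigma^2\le\sigma.$$

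Thus $\Phi$ is convex on the ball of radius 2. Put $\Psi(x)=\max_{\|a\|\le2}\{\langle a,x\rangle-\Phi(a)\}$ and $R=\Psi-F$. For $\|b\|\le1$ we have $\Psi(x)-\langle b,x\rangle\ge-\Phi(b)$, with equality exactly when $x=\nabla\Phi(b)$. ∎

### 3.2. Relating black-box methods to subspaces

A random rotation forces a method to discover an instance one subspace at a time. It also reduces (3) to an inequality about a single vector.

**Definition 2** Let $f:\mathbb R^d\to\mathbb R$ be convex with $f\ge f(0)=0$, and let $\|b\|\le1$. A *$\rho$-chain* for $(f,b)$ is a sequence of subspaces $V_0\subseteq\dots\subseteq V_k$, with orthogonal projections $P_i$, such that $b\in V_0$ and

$$f(x)=f(P_{i+1}x)\quad\text{whenever } i<k \text{ and }\operatorname{dist}(x,V_i)<\rho.$$

A *symmetry* of $f$ is an orthogonal map $S$ of finite order with $f\circ S=f$. We write $x^*(b)$ for the solution of Prob. (1) with $g=f$.

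**Lemma 1** *Let $V_0,\dots,V_k$ be a $\rho$-chain for $(f,b)$, with $0<\rho\le1$ and $n\ge300(k+1)d/\rho^4$. Suppose that either $f$ is $\frac12$-Lipschitz and the class is $\mathcal C$, or $f$ is $L$-smooth and the class is $\mathcal S(\kappa)$ with $\kappa\ge1+74L$. If an accurate $k$-query method in dimension $n$ has defect at most $\delta$, then some $x\in V_k$ satisfies*

$$\|x-x^*(b)\|\le\varepsilon+\rho,\qquad\langle x,Sb-b\rangle\le(\delta+\rho)\|Sb-b\|$$

*for every symmetry $S$ of $f$.*

**Proof** Let $U:\mathbb R^d\to\mathbb R^n$ be a uniformly random linear isometry. We first embed $f$ so that distant queries are useless. In the Lipschitz case, put $g_U(x)=\max\{f(U^Tx),\|x\|-2\}$. In the smooth case, put

$$g_U(x)=h(x)+\psi\big(f(U^Tx)-h(x)\big),\qquad h(x)=L(\|x\|^2-5),$$

where $\psi(v)$ equals $0$ for $v\le-L$, equals $(v+L)^2/(4L)$ for $|v|\le L$, and equals $v$ for $v\ge L$.

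The map $(u,v)\mapsto v+\psi(u-v)$ is convex and nondecreasing in each argument, so $g_U$ is convex. In both cases, $g_U(x)=f(U^Tx)$ for $\|x\|\le2$, and $g_U(x)$ does not depend on $f$ or $U$ for $\|x\|>4$. In the smooth case, the gradients of $f(U^Tx)$ and $h(x)$ differ by at most $12L$ on the ball of radius 4. Hence $g_U$ has smoothness at most $2L+(12L)^2/(2L)=74L$. It follows that $F_U=\frac12\|\cdot\|^2+g_U$ is in the class, and its solution at $Ub$ is $Ux^*(b)$.

Put $\bar x=\mathbb E\,U^TA(F_U,Ub)$, averaging over $U$ as well. Accuracy gives $\|\bar x-x^*(b)\|\le\varepsilon$. Apply (3) to the cycle $Ub,USb,US^2b,\dots$ and average over $U$. Since $F_{US^j}=F_U$ and $US^j$ has the law of $U$, every term on the left has mean $\langle\bar x,Sb-b\rangle$. Thus

$$\langle\bar x,Sb-b\rangle\le\delta\|Sb-b\|.$$

It suffices to prove $\operatorname{dist}(\bar x,V_k)\le\rho$ and take $x=P_k\bar x$.

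Consider an auxiliary run in which the $i$th query is answered with $f\circ P_i$ in place of $f$. Call its queries $x_1,\dots,x_k$ and its output $x_{k+1}$. The vector $x_i$ depends only on the random bits and the restriction of $U$ to $V_{i-1}$. Given these, the rest of $U$ is uniform among the isometries into $(UV_{i-1})^\perp$. The conditional mean of $\operatorname{dist}(U^Tx_i,V_{i-1})^2$ is therefore at most $(d/n)\|x_i\|^2$. By Markov's inequality,

$$\operatorname{dist}(U^Tx_i,V_{i-1})\le\rho\|x_i\|/5\qquad\text{for all } i\le k+1,$$

except with probability $p\le25(k+1)d/(n\rho^2)\le\rho^2/12$.

On this event, the true and auxiliary objectives agree near each query. This follows from the chain property if $\|x_i\|\le4$, and from the embedding otherwise. So the two runs coincide. The true output has second moment at most 4, and Cauchy–Schwarz gives $\operatorname{dist}(\bar x,V_k)\le2\rho/5+2\sqrt p\le\rho$. ∎

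For smooth functions, we will create chains by adding a 1-norm penalty to the conjugate. A *partition subspace* of $\mathbb R^d$ consists of the vectors that are constant on each class of some partition of the coordinates.

**Lemma 2** *Let $f=f_1+f_2+f_3$, where each $f_r$ is convex and $L_r$-smooth with $f_r\ge f_r(0)=0$, and put $L=L_1+L_2+L_3$. Let $W_0\subseteq\dots\subseteq W_{3k}$ be partition subspaces with $b\in W_0$ and $\nabla f_r(W_{3i+r})\subseteq W_{3i+r}$ for $0\le i<k$ and $r=1,2,3$. For every $\rho>0$, there is a convex $L$-smooth function $\tilde f\ge\tilde f(0)=0$ such that*

1. *$W_0,W_3,\dots,W_{3k}$ is a $\rho$-chain for $(\tilde f,b)$;*
2. *$\|\nabla\tilde f-\nabla f\|\le L\rho d^2$ everywhere; and*
3. *every coordinate permutation that preserves each $f_r$ preserves $\tilde f$.*

**Proof** The seminorm $T(p)=\sum_{i<j}|p_i-p_j|$ is the support function of a polytope $K$ that contains $0$ and lies in the ball of radius $d^2$. Let $\tilde f=\sum_r\tilde f_r$, where

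$$\tilde f_r(x)=\min_{z\in\rho K}f_r(x-z)=\sup_p\{\langle p,x\rangle-f_r^*(p)-\rho T(p)\}.\tag{4}$$

We have $0\le\tilde f_r\le f_r$. The conjugate of $\tilde f_r$ is $1/L_r$-strongly convex, so $\tilde f_r$ is $L_r$-smooth. Also, $\nabla\tilde f_r(x)=\nabla f_r(x-z)$ at a minimizing $z$, which gives the second claim. The third holds because $T$ is invariant under permutations.

For the first claim, let $P$ project onto $W=W_{3i+r}$. Since $\nabla f_r(Px)\in W$, convexity gives $f_r(x)\ge f_r(Px)$, and hence $f_r^*(p)\ge f_r^*(Pp)$. Moreover,

$$T(p)\ge T(Pp)+\|p-Pp\|.$$

Indeed, averaging within classes does not increase the sum of the terms joining any two classes, and the terms within classes sum to at least $\|p-Pp\|$.

If $\operatorname{dist}(x,W)<\rho$, replacing $p$ by $Pp$ therefore cannot decrease the expression in (4). The supremum may then be restricted to $p\in W$, so it depends only on $Px$. When $x$ is within $\rho$ of $W_{3i}$, so is its projection onto $W_{3i+3}$, and the two points have the same image under $P$. Each $\tilde f_r$ thus takes the same value at both. ∎

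### 3.3. Relating anti-derivatives to precise solutions: cut-like objectives

Our first hard instance is a shifted relaxation of the cut function of one directed hyperedge. Its tail has two identical halves. A slightly larger seed on one half causes a method to discover only that half, and hence to lower only that half. The output then moves against the seed.

**Theorem 2** *If $n\ge C(k+9)^{10}$ and an accurate $k$-query method on $\mathcal C$ has defect at most $\delta$, then*

$$\delta\ge\frac1{30\sqrt{k+9}}.$$

**Proof** Let $m=k+9$, $\nu=1/(120m^2)$, and $o_j=(2m^2+j)\nu$ for $0\le j\le m$, so that $o_m\le1/40$. On the coordinates $v,w,y_1,\dots,y_m,y'_1,\dots,y'_m$, define

$$f=\tfrac14\max\Big\{0,\ \max_{j\ge1}(y_j-w-o_j),\ \max_{j\ge1}(y'_j-w-o_j)\Big\}.$$

This function is $\frac12$-Lipschitz, and the exchange $S$ of $y$ and $y'$ is a symmetry. Writing $e_j$ for the unit vector of $y_j$, put

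$$b=\tfrac14(e_v-e_w)+\tfrac1{8m}\sum_je_j,\qquad V_i=\operatorname{span}\{b,\ e_1-e_w,\dots,e_i-e_w\}.$$

Every point of $V_i$ satisfies

$$y'=0,\qquad y_j=\frac v{2m}\ \ (j>i),\qquad\sum_jy_j=-w-\frac v2.\tag{5}$$

We check that $V_0,\dots,V_k$ is a $\rho$-chain for $\rho=\nu/3$. Fix a point of $V_i$. Call the piece $0$ and the pieces $y_j-w-o_j$ with $j\le i+1$ *visible*. The remaining unprimed pieces are at least $\nu$ below the piece with index $i+1$. The primed pieces are at most $-w-o_0-\nu$, and we claim that some visible piece is at least $-w-o_0$.

If $-w\le o_0$, the zero piece suffices. Otherwise let $Y=\max_jy_j$, which is attained at some $j\le i+1$. By (5), $-w=\sum_jy_j+my_{i+1}\le2mY$. Thus $Y\ge m\nu$, and the corresponding piece is at least $-w-o_0$, as claimed.

Each piece is $\sqrt2$-Lipschitz, so within distance $\rho$ of $V_i$ the maximum is still attained by a visible piece. The visible pieces depend only on the projection onto $V_{i+1}$, which proves the chain property.

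At the solution $x^*(b)$, the optimality conditions give $v=1/4$, $w=-1/4+\lambda$, and $\sum_jy'_j\ge-\lambda$ for some $\lambda\in[0,1/4]$. If $\lambda<1/4$, the zero piece is active. Averaging the primed pieces then gives $1/4-\lambda-\lambda/m-o_m\le0$. In either case $\lambda\ge1/5$, and so $-w-v/2\le-3/40$ at the solution.

Lemma 1 now applies and gives $x\in V_k$ within $\varepsilon+\rho\le1/50$ of the solution. By (5), this vector has $y'=0$ and $\sum_jy_j\le-1/20$. Therefore

$$\delta+\rho\ge\frac{\langle x,Sb-b\rangle}{\|Sb-b\|}\ge\frac1{20\sqrt{2m}},$$

and the theorem follows from $\rho=1/(360m^2)$. ∎

In other words, $k+9\ge c\min\{\delta^{-2},n^{1/10}\}$, which completes the last row of Table 1.

### 3.4. Relating anti-derivatives to precise solutions: smooth objectives

The smooth instance is built from paths, which delay signals, and gates, which make signals interact. Fix an integer $m\ge1$.

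A *wire* consists of path coordinates $p_1,\dots,p_{3m}$ and two further coordinates called *pins*. The *ports* of the two pins are $m^{-1/2}\sum_{i\le m}p_i$ and $m^{-1/2}\sum_{i>2m}p_i$. For a pin with value $y$ and port $\pi$, write $z=(y,\pi)$ and $q(z)=y\pi$.

A *gate* on four pins is the function

$$\Gamma=q\Big(\frac{z_1+z_2}{\sqrt2}\Big)+q\Big(\frac{z_3+z_4}{\sqrt2}\Big)+\chi\cdot\big(q(\zeta)+q(\zeta')\big),$$

where

$$\zeta=\frac{z_1-z_2}{\sqrt2},\qquad\zeta'=\frac{z_3-z_4}{\sqrt2},\qquad\chi=\frac{4\|\zeta\|^2\|\zeta'\|^2}{(\|\zeta\|^2+\|\zeta'\|^2)^2}.$$

The last term of $\Gamma$ is set to zero at $\zeta=\zeta'=0$. It is homogeneous of degree two in $(\zeta,\zeta')$ and infinitely differentiable away from that point. So $\Gamma$ is $1/\gamma$-smooth for some absolute constant $\gamma\le1$. Since $\chi\in[0,1]$ has zero gradient where it equals 0 or 1, we have two exact identities:

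- **(G1)** If $\zeta=\zeta'$, then $\nabla\Gamma=\nabla\sum_jq(z_j)$.
- **(G2)** If $\zeta=0$ or $\zeta'=0$, then $\nabla_{z_1}\Gamma=\nabla_{z_2}\Gamma$ and $\nabla_{z_3}\Gamma=\nabla_{z_4}\Gamma$.

**Definition 3** The *network* $\mathcal N_0$ is one wire, whose pins are its *source* $s$ and *target* $t$. The network $\mathcal N_{\ell+1}$ consists of four copies of $\mathcal N_\ell$ with a gate on their targets. Its source is the source of copy 1, and its target is the source of copy 3.

On a network, or a disjoint union of networks, let $f=f_1+f_2+f_3$. Here $f_1$ and $f_2$ are the sums of $18m^2(p_i-p_{i+1})^2$ over the odd and the even edges of all wires, respectively, and

$$f_3(x)=\tfrac12\|x\|^2-\gamma\sum_{\text{gates}}\Gamma-\gamma\sum_{\text{pins in no gate}}q(z).$$

The pins and ports are orthonormal linear functionals, so $f_3$ is convex, nonnegative, and 2-smooth. The three smoothness constants sum to at most $L=146m^2$.

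We next describe everything a method can compute on these networks.

**Definition 4** A *program* is a fixed finite sequence of instructions acting on a list of vectors that initially contains the seed $b$. An instruction either appends $\nabla f_r$ of an earlier vector, or appends the result of applying one real function coordinatewise to several earlier vectors. The output $X(b)$ is the last vector. The program has $j$ *phases* if its gradient instructions split into $j$ consecutive groups, with group $i$ using only $r\equiv i\pmod3$.

The same program can be run on any network. We write vectors on $\mathcal N_{\ell+1}$ as quadruples of vectors on $\mathcal N_\ell$.

**Lemma 3** *Every program has the following properties.*

*(a) $X(b_1,b_2,b_1,b_2)=(X(b_1),X(b_2),X(b_1),X(b_2))$.*

*(b) If $b_1$ and $b_2$ agree at the target, then in both $X(b_1,b_2,b_2,b_2)$ and $X(b_2,b_2,b_1,b_2)$ the pins of the new gate satisfy $y_1=y_2$ and $y_3=y_4$.*

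*(c) If the program has at most $2^\ell m$ phases, then its output at the target of $\mathcal N_\ell$ does not depend on the seed at the source.*

**Proof** Part (a) follows by induction over the instructions, using (G1).

For (b), consider the vectors that agree on copies 3 and 4 and have $y_1=y_2$. The first seed is such a vector. Coordinatewise functions, $\nabla f_1$, and $\nabla f_2$ preserve this property, and so does $\nabla f_3$ by (G2). The second seed is handled in the same way.

For (c), a phase using $f_1$ or $f_2$ passes information across at most one path edge, because its edges form a matching. A phase using $f_3$ passes information only among the pins and port coordinates of a single term. Every route from source to target crosses the middle thirds of at least $2^\ell$ wires, and each crossing takes more than $m$ phases. ∎

The next lemma contains the doubling argument. Fix $\theta\le\gamma^2/100$ with $1/\theta$ a positive integer, and set $\varepsilon=\theta/60$.

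**Lemma 4** *For every $J\ge1$, there are an integer $M$ with $8^J\le M\le\exp(C2^J)$ and a list $\mathcal B$ of at most $M$ seeds on the networks $\mathcal N_0,\dots,\mathcal N_J$, with $\sum_{b\in\mathcal B}\|b\|^2\le M$, such that no program with at most $2^Jm$ phases satisfies both of the following conditions:*

*(A) $\sum_{b\in\mathcal B}\|X(b)-x^*(b)\|^2\le9\varepsilon^2M$;*

*(B) $\sum_j\langle X(b_j),b_{j+1}-b_j\rangle\le1/M$ for every cycle of distinct seeds of $\mathcal B$ on a common network.*

**Proof** Put

$$\tau_\ell=\theta^{2^{\ell+2}-2},\qquad\eta_\ell=\theta^{-\ell-1}\tau_\ell,$$

so that $\eta_0=\theta$ and $\tau_\ell\eta_\ell=\eta_{\ell+1}/\theta$. A *probe* on $\mathcal N_\ell$ is a triple $(a^1,a^0,e)$ with $a^1-a^0=\pm e_s$ and $e=\pm e_t$. With $\tau=\tau_\ell$, its *score* is

$$\big\langle e,\ X(a^1-\tau e)+X(a^0-\tau e)-2X(a^0+\tau e)\big\rangle.$$

The score measures the influence of the source on the target in the presence of a small opposing bias.

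*The seeds.* Level 0 has the single probe $(e_s,0,e_t)$. Given a probe at level $\ell<J$, put $G=1/\tau_{\ell+1}$ and $a^u=(1-u)a^0+ua^1$. On $\mathcal N_{\ell+1}$, define

$$b(i,j,h)=(a^i-he,\ a^0+he,\ a^{j/G}-he,\ a^0+he)$$

for $i\in\{0,1\}$, $0\le j\le G+1$, and $h\in\{0,\tau\}$. Those with $j\in\{0,1,G,G+1\}$ are *boundary seeds*. With $e'=(0,0,a^1-a^0,0)$, the $2G$ *children* of the probe are

$$\big(b(1,j,0),\,b(0,j,0),\,e'\big)\quad\text{and}\quad\big(b(0,j,\tau),\,b(1,j,\tau),\,e'\big),\qquad1\le j\le G.$$

These are the probes at level $\ell+1$.

Let $\Pi_\ell$ be the number of probes at level $\ell$, so that $\Pi_\ell=2\Pi_{\ell-1}/\tau_\ell$. Set $M=1536\cdot8^J\Pi_J$. Then $M\le\exp(C2^J)$ and $1/M\le\tau_J$. The list $\mathcal B$ has three parts:

1. $M/24$ copies of each of the three seeds in the level-0 score;
2. one copy of every seed $b(i,j,h)$ of every probe below level $J$; and
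3. $M/(512\cdot8^\ell\Pi_{\ell-1})$ copies of each boundary seed on $\mathcal N_\ell$, for $1\le\ell\le J$.

By induction, $a^0$ and $a^1$ have source and target entries in $[0,1]$, and all seeds are supported on pins with entries in $[-2,2]$. A seed on $\mathcal N_\ell$ thus has squared norm at most $8\cdot4^\ell$, and the level-0 seeds have squared norm at most 2. There are at most $4\Pi_\ell$ seeds $b(i,j,h)$ on $\mathcal N_\ell$, of which $16\Pi_{\ell-1}$ are boundary seeds. The three parts therefore contribute at most $M/4$, $M/2$, and $M/4$ to the total squared norm, and no more to the length.

Suppose that a program satisfies (A) and (B). Let $\mu_\ell$ be the mean score at level $\ell$. We show that $\mu_\ell\ge\eta_\ell$ for all $\ell\le J$, and then that $\mu_J<\eta_J$.

We will use one preliminary bound. Condition (A) gives $\sum_{\mathcal B}\|X(b)\|^2\le4M$. For fixed boundary indices $(i,j,h)$ on $\mathcal N_\ell$, the mean of $\|X(b(i,j,h))\|$ over the parent probes is therefore at most

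$$\sqrt{2048\cdot8^\ell}\le B_\ell:=46\cdot3^\ell.\tag{6}$$

Since $\theta\le1/100$, we have $10B_\ell\tau_\ell<\eta_\ell$ for $\ell\ge1$.

*Base case.* On one wire, $x^*(b)=Q^{-1}b$, where

$$Q=2I+K-\gamma(e_su^T+ue_s^T+e_tv^T+ve_t^T)\succeq I.$$

Here $u,v$ are the unit vectors of the ports, and $K$ is $36m^2$ times the path Laplacian. On the path, the nonzero eigenvalues of $K$ are at least $144m^2\sin^2(\pi/(6m))\ge16$. Separating the constant eigenvector gives

$$v^T(2I+K)^{-1}u\ge\tfrac16-\tfrac1{18}=\tfrac19.$$

The Neumann series of $Q^{-1}$ in powers of $\gamma$ is entrywise nonnegative, and its quadratic term gives $(Q^{-1})_{ts}\ge\gamma^2/36$. By (A), the error at each level-0 seed is at most $15\varepsilon$. Hence

$$\mu_0\ge\gamma^2/36-4\theta^2-60\varepsilon\ge\theta=\eta_0.$$

*Doubling.* Fix a probe at level $\ell<J$ with score $\mu$, and write

$$Y(i,j,h)=\langle(e,-e,e,-e),X(b(i,j,h))\rangle,\qquad Z(i,j,h)=\langle e',X(b(i,j,h))\rangle.$$

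Parts (a) and (b) of Lemma 3 give, respectively,

$$Y(1,G,\tau)+Y(0,0,\tau)=2\mu,\qquad Y(1,0,0)=Y(0,G,0)=0.$$

Consider the following cycle in the indices $(j,h)$:

$$(G,\tau)\to(G,0)\to(G-1,0)\to\dots\to(0,0)\to(0,\tau)\to(1,\tau)\to\dots\to(G,\tau).$$

Apply (B) to this cycle with $i=1$, and to its reverse with $i=0$. The four steps that change $h$ contribute $2\tau\mu$ in total. Adding the two inequalities gives

$$\frac1G\sum_{j=1}^G\Big(\big[Z(1,j,0)-Z(0,j-1,0)\big]+\big[Z(0,j,\tau)-Z(1,j-1,\tau)\big]\Big)\ge2\tau\mu-\frac2M.\tag{7}$$

Adding $\pm\tau_{\ell+1}e'$ to a seed changes $j$ by $\pm1$. The first child with index $j$ thus has score

$$Z(1,j-1,0)+Z(0,j-1,0)-2Z(0,j+1,0).$$

This equals the first bracket in (7) plus

$$\big[Z(1,j-1,0)-Z(1,j,0)\big]+2\big[Z(0,j-1,0)-Z(0,j+1,0)\big].$$

Summed over $j$, these extra terms telescope to boundary values whose coefficients have absolute sum 10. The second child is related to the second bracket in the same way. Averaging over all children of all probes, and using (6), we obtain

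$$\mu_{\ell+1}\ge\tau_\ell\mu_\ell-1/M-10B_{\ell+1}\tau_{\ell+1}\ge(1/\theta-2)\eta_{\ell+1}\ge\eta_{\ell+1}.$$

*The last level.* On $\mathcal N_J$, Lemma 3(c) shows that $Z(i,j,h)$ does not depend on $i$. Each score at level $J$ is then of the form $2[Z(0,j-1,h)-Z(0,j+1,h)]$. These scores telescope, and (6) gives $\mu_J\le8B_J\tau_J<\eta_J$, a contradiction. ∎

We can now prove the main result.

**Theorem 3** *Let $\kappa\ge105^2$, $n\ge\kappa^{10}$, and $\delta\ge0$. If an accurate $k$-query method on $\mathcal S(\kappa)$ has defect at most $\delta$, then*

$$\log\min\{n,1/\delta\}\le C\big(1+k/\sqrt\kappa\big).\tag{8}$$

*Consequently, when $\min\{n,1/\delta\}$ exceeds an absolute constant, the least number of queries of such a method is $\Theta(\sqrt\kappa\log\min\{n,1/\delta\})$.*

**Proof** Let $m=\lfloor\sqrt\kappa/105\rfloor$, so that $1+74L\le\kappa$. Choose the least $J\ge1$ with $2^Jm\ge3k$, and take $M$ and $\mathcal B$ from Lemma 4. Then $\log M\le C(1+k/\sqrt\kappa)$.

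Form a disjoint union with one network for each entry of $\mathcal B$. Its dimension is $d\le5M^2m$. Let $\mathbf b$ be the concatenation of the seeds divided by $\sqrt M$, so that $\|\mathbf b\|\le1$.

Let $W_j$ be the set of outputs at $\mathbf b$ of all programs with $j$ phases. Several such programs can be run side by side within $j$ phases. Hence $W_j$ contains the constants and is closed under linear combinations and coordinatewise products, so it is a partition subspace. Extending the last phase by one instruction shows that $\nabla f_r(W_{3i+r})\subseteq W_{3i+r}$.

We may therefore apply Lemma 2, with

$$\delta_1=\frac1{4M^2}\le\varepsilon,\qquad\rho=\frac{\delta_1}{Ld^2}.$$

The gradients of $f$ and $\tilde f$ differ by at most $\delta_1$. By strong convexity, so do the corresponding solutions. Since $k\le Mm$, the dimension needed in Lemma 1 is at most $CM^{27}m^{18}\le CM^{27}\kappa^9$.

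Suppose that $\delta\le\delta_1$ and $n\ge CM^{27}\kappa^9$. Lemma 1, applied to $\tilde f$, gives $x\in W_{3k}$ such that

$$\|x-x^*(\mathbf b)\|\le3\varepsilon,\qquad\langle x,S\mathbf b-\mathbf b\rangle\le4\delta_1=1/M^2.\tag{9}$$

Here $x^*$ refers to $f$, and $S$ is any permutation of identical networks in the union.

The vector $x$ is the output of a program with $3k$ phases, which acts separately on each network. Rescaling its input and output gives a program $X$ with $x=M^{-1/2}(X(b))_{b\in\mathcal B}$. Since $f$ is homogeneous of degree two, also $x^*(\mathbf b)=M^{-1/2}(x^*(b))_{b\in\mathcal B}$. The first inequality in (9) is now condition (A). The second, for cyclic permutations, gives condition (B). This contradicts Lemma 4.

Thus either $1/\delta<4M^2$ or $n^{1/10}\le n/\kappa^9<CM^{27}$, and (8) follows. The matching upper bound is the better of Theorem 1 and restarted acceleration with $R=0$. ∎

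In particular, a method that converges at the optimal rate keeps a defect bounded away from zero as its budget grows.

**Corollary 1** *Suppose that, for all $k$, $\kappa$, and $n$, a method attains expected objective gap at most $a\kappa\|x_F(b)\|^2/k^2$ on $\mathcal S(\kappa)$ with $k$ queries, as Nesterov's method does for some constant $a$. Then there is $\delta(a)>0$ such that, for every sufficiently large $k$, there are $\kappa$ and $n$ for which the method does not have defect at most $\delta(a)$.*

**Proof** Take $\kappa=\varepsilon^2k^2/(2a)$ and $n\ge\kappa^{10}$. The method is accurate by strong convexity. The right side of (8) depends only on $a$, while $n$ grows with $k$. So (8) bounds $1/\delta$ for large $k$. ∎

**Remark 1** In Lemma 1, the true and auxiliary objectives agree on a neighborhood of each query. The lower bounds therefore also hold if the oracle returns Hessians or higher derivatives wherever they exist.

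**Remark 2** The lower bounds use (3) only for cycles on a sphere, and (3) is preserved by averaging. They thus remain true if $R$ may depend on $\|b\|$, or if a separate $R$ explains the output for each setting of the random bits.

## 4. An illustrative example

The failure of reciprocity can be checked by hand on a path with three vertices. Let

$$F(x)=\tfrac12\|x\|^2+h(x_1-x_2)+h(x_2-x_3),$$

where $h$ is the Huber function whose derivative clips its argument to $[-0.3,0.3]$. This objective interpolates between the 2-norm and 1-norm cut objectives, and it lies in $\mathcal S(4)$. Table 2 shows three steps of gradient descent.

*Table 2.* Exact iterates of gradient descent from zero, with step size $1/4$ and seed $b=e_1$.

| Step | $x_1$ | $x_2$ | $x_3$ | Regime of edge $(1,2)$ |
|---|---|---|---|---|
| 1 | 0.25 | 0 | 0 | quadratic |
| 2 | 0.375 | 0.0625 | 0 | linear |
| 3 | 0.45625 | 0.10625 | 0.015625 | linear |

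The second iterate is the gradient of the convex function $\frac14\|b\|^2-F(b/4)$, so it has an exact anti-derivative. Near $e_1$, the third iterate is affine in $b$, with Jacobian

$$\tfrac14\big[I+(I-H_2/4)+(I-H_2/4)(I-H_1/4)\big],$$

where $H_i$ is the Hessian at the $i$th iterate. Because the first edge changes regime, we get $\partial x_3/\partial b_1=1/64$ but $\partial x_1/\partial b_3=0$. A small, finely subdivided rectangle of seeds then violates (3) with $\delta=0$, so no regularizer explains the third iterate.

## 5. Discussion and Conclusion

We have shown that, for smooth and cut-like black-box problems in high dimension, coming within $\delta$ of any anti-derivative costs as much, up to constants, as coming within $\delta$ of the true solution. For quadratics, an exact anti-derivative costs nothing extra. There is no conflict with the theorem of Gleich & Mahoney (2014), which starts from a quadratic objective and runs the push method until its optimality conditions hold.

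The results have three limitations. First, the hard instances are presented in a hidden basis, so the bounds do not apply to algorithms that read the edges of a graph directly. Second, the query budget must hold on every run. If only the expected cost is counted, randomized truncation can remove the bias of a linearly convergent method (Rhee & Glynn, 2015). Third, the constants, including $\varepsilon$, are far from optimized.

Two questions remain open. One is the exponent of $n$ for exact anti-derivatives of cut-like objectives, which lies between $1/10$ and $1$. The other is whether a deterministic method can achieve defect zero on smooth objectives within the budget of Theorem 1.
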